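# Testing Exact and Asymptotic Codiagnosability of Stochastic Discrete Event Systems without a Product of Diagnosers

Claude

*Autonomous unpublished manuscript*

**Abstract:** A *stochastic discrete event system* (SDES) is codiagnosable if almost every failure is detected by at least one of $m$ sites that do not communicate. The test of Liu, Qiu, Xing and Fan uses a product of diagnosers of exponential size, and it concerns detection with certainty (A-detection). We remove the product. We also treat asymptotic detection (AA-detection), in which a site's posterior probability of failure tends to one, with no uniform bound on the delay. For a stochastic automaton with $n$ states and event set $\Sigma$, the results are the following. (1) From each state we construct one trace of polynomial length after which every site detects with probability either zero or one. (2) These traces give a necessary and sufficient condition for A- and AA-codiagnosability, for any $m$, on a verifier with $2n^{m+1}$ states. (3) For rational probabilities, AA-codiagnosability is decided in time $O(m|\Sigma|^2n^{m+1})$ plus a fixed polynomial in the input size, hence in polynomial time for each fixed $m$. For A-codiagnosability, only the second term is multiplied by $2^n$. (4) Both problems are PSPACE-complete when $m$ is part of the input, and under the strong exponential time hypothesis the exponent $m+1$ cannot be lowered. (5) Examples separate the notions and show that the earlier criterion does not match the literal definition given with it.

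## I. Introduction

In decentralized failure diagnosis, several sites watch one discrete event system through different sensors, and each failure should be announced by at least one of them. For systems without probabilities, this property of *codiagnosability* is well understood. It can be tested on a verifier of polynomial size when the number $m$ of sites is fixed [3, 13], and it is PSPACE-complete in general [4].

For SDESs with one observer, Thorsley and Teneketzis [2] introduced two requirements. A-diagnosability asks that the observer become certain of the failure. AA-diagnosability asks only that its posterior probability of failure approach one, so it also covers failures that change nothing but the frequencies of events. Liu, Qiu, Xing and Fan [1] extended the first requirement to several sites. Their main theorem, stated for two sites, is a cycle condition on the product of a global diagnoser and the local stochastic diagnosers. Each factor may have exponentially many states.

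The complexity of the centralized problems has since been determined. A-diagnosability is PSPACE-complete [5, 6]. Bertrand, Haddad and Lefaucheux [7] proved that AA-diagnosability is undecidable if the delay must be uniform over the failure traces, and decidable in polynomial time otherwise. Their algorithm rests on the test of Chen and Kiefer [8] for distinguishing hidden Markov chains. Decentralized stochastic notions were also studied by Chen and Kumar [9], following their polynomial centralized tests, which were later found to be incorrect and were revised [5, 6]. We know of no correct polynomial test for AA-codiagnosability, even with two sites.

The difficulty is that the sites observe the same run. Each may miss a failure with positive probability although they never miss it together. One can search for a trace after which every site misses it almost surely. However, this search runs over a product of $m$ subset constructions, with on the order of $n2^{mn}$ states. Moreover, Darwin and Kiefer [10, Theorem 17] showed that it is PSPACE-complete to decide whether even one likelihood ratio almost surely has a positive limit.

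We avoid both obstacles by constructing, for each state, a short *resolving trace*. After this trace, a site that misses the failure with positive probability misses it almost surely. The probabilistic analysis can therefore be carried out for each site separately, and the sites interact only through reachability in the classical verifier. For an input of size $\|G\|$ with rational probabilities, we obtain the running times

$$
O(m|\Sigma|^2n^{m+1}+\|G\|^{\kappa})\quad\text{for AA},\qquad
O(m|\Sigma|^2n^{m+1}+2^n\|G\|^{\kappa})\quad\text{for A},
$$

where $\kappa$ is an absolute constant. Observation masks and unobservable cycles are allowed.

Two ingredients come from earlier work. Darwin and Kiefer [10, Lemma 19] used Lévy's zero-one law together with the fact that the limiting behaviour of a likelihood ratio depends only on supports. Proposition 3 adapts that argument. The loop in Step 2 of Section III-B adapts the computation of cuts in unambiguous automata by Baier et al. [11]; see also [12]. We show that such a loop works without unambiguity, that it controls likelihood ratios, and that one trace built from these loops serves all sites at once.

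Section II fixes notation. Section III defines the properties and constructs the verifier and the resolving traces. Section IV contains the main theorem, the algorithm, the lower bounds and the examples. Section V concludes.

## II. Notations and Preliminaries

### A. Stochastic Automata

A *stochastic automaton* is a quadruple $G=(Q,\Sigma,\eta,q_0)$ with $n=|Q|$ states, a finite event set $\Sigma$ and initial state $q_0$. In state $q$, event $\sigma$ occurs with probability $\eta(q,\sigma)$, where $\sum_\sigma\eta(q,\sigma)=1$. If $\eta(q,\sigma)>0$, the event leads to a unique state $\delta(q,\sigma)$. We extend $\delta$ to strings and write $\varepsilon$ for the empty string.

Let $L(q)$ be the set of *traces* from $q$, that is, strings executable from $q$, and let $L=L(q_0)$. A *run* from $q$ is an infinite sequence $\omega$ whose prefix $\omega_k$ of length $k$ belongs to $L(q)$ for every $k$. The law of the run from $q$ is $\Pr_q$, and $\Pr_q(s)$ is the probability that it begins with $s$. Runs start at $q_0$ unless stated otherwise.

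Fix a set $\Sigma_f\subseteq\Sigma$ of failure events. Several failure types can be tested one at a time. A string or run is *faulty* if it contains an event of $\Sigma_f$, and *normal* otherwise. Let $\Psi$ be the set of traces in $L$ that end with a failure event.

In complexity statements, probabilities are rationals written in binary, and $\|G\|$ is the size of the whole input, including the masks below. Time is counted on a random access machine on which the index of a vertex of a searched graph fits in a word.

### B. Local Observations

Site $j\in\{1,\dots,m\}$ has a *mask* $P_j:\Sigma\to\Lambda_j\cup\{\varepsilon\}$, extended to strings letter by letter. The projections of [1] are special masks. An event $\sigma$ is *$j$-observable* if $P_j(\sigma)\ne\varepsilon$.

For $y\in\Lambda_j^*$, let $S_j(y)$ be the set of strings $s$ with $P_j(s)=y$ that are empty or end with a $j$-observable event. Each element of $S_j(yx)$ factors uniquely as an element of $S_j(y)$ followed by an element of $S_j(x)$. Put

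$$
\pi_j(q,y)=\sum_{s\in S_j(y)}\Pr\nolimits_q(s),\qquad
\pi_j^N(q,y)=\sum_{s\in S_j(y),\ s\text{ normal}}\Pr\nolimits_q(s).
$$

Thus $\pi_j(q,y)$ is the probability that the observation from $q$ begins with $y$. The quantity $\pi_j^N(q,y)$ is the probability that, in addition, no failure has occurred when $y$ is completed. As functions of $y$, both satisfy

$$
\sum_{\lambda\in\Lambda_j}g(y\lambda)\le g(y). \tag{1}
$$

For $U\subseteq Q$ and $s\in\Sigma^*$, the states reached from $U$ by normal explanations of $P_j(s)$ form the set

$$
\Delta_j(U,s)=\{\delta(r,s') : r\in U,\ s'\in S_j(P_j(s))\cap L(r),\ s'\text{ normal}\}.
$$

We abbreviate $\Delta_j(\{r\},s)$ to $\Delta_j(r,s)$. The definition and the unique factorization give

$$
\Delta_j(U,s)=\bigcup_{r\in U}\Delta_j(r,s),\qquad
\Delta_j(U,st)=\Delta_j(\Delta_j(U,s),t). \tag{2}
$$

Each set $\Delta_j(r,\sigma)$, $\sigma\in\Sigma$, is computable by a search in $G$.

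### C. Likelihood Ratios

A *hidden Markov chain* is a finite family of nonnegative square matrices $T(\lambda)$, $\lambda\in\Lambda$, whose sum is stochastic. A state $x$ defines a law $\mu_x$ on $\Lambda^\omega$, under which the probability of the prefix $\lambda_1\cdots\lambda_k$ is the sum of row $x$ of $T(\lambda_1)\cdots T(\lambda_k)$.

*Lemma 1 ([8]; see [10, Lemma 2]):* Given a hidden Markov chain with rational entries and states $x,x'$, one can decide in polynomial time whether $\mu_{x'}(\xi_k)/\mu_x(\xi_k)\to0$ for $\mu_x$-almost every $\xi\in\Lambda^\omega$.

The condition says that $\mu_x$ and $\mu_{x'}$ have total variation distance one, which is the form decided in [8]. We also use the convergence theorem for nonnegative supermartingales and Lévy's zero-one law [19].

*Lemma 2:* Let $g:\Lambda_j^*\to[0,\infty)$ satisfy (1). For $\Pr_q$-almost every $\omega$, the sequence $g(P_j(\omega_k))/\pi_j(q,P_j(\omega_k))$ has a finite limit.

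*Proof:* Put $Z_i=g(y)/\pi_j(q,y)$ if the observation of $\omega$ has a prefix $y$ of length $i$, and $Z_i=0$ if it is shorter. Given the prefix $y$, the expectation of $Z_{i+1}$ is at most $\sum_\lambda g(y\lambda)/\pi_j(q,y)\le Z_i$. Hence $(Z_i)$ is a nonnegative supermartingale for the filtration generated by the successive observed symbols, and it almost surely has a finite limit.

If the observation is infinite, the sequence in the statement is $(Z_i)$ with each term repeated finitely often. Otherwise it is eventually constant. $\square$

## III. Codiagnosability and Resolving Traces for SDESs

### A. Notions of Codiagnosability

For $s\in L$, define

$$
U_j(s)=\Delta_j(q_0,s),\qquad
\nu_j(s)=\frac{\pi_j^N(q_0,P_j(s))}{\pi_j(q_0,P_j(s))}.
$$

The number $\nu_j(s)$ is site $j$'s posterior probability that no failure had occurred by its latest observation. It is zero exactly when $U_j(s)=\emptyset$, that is, when every trace with the same observation is faulty. It then remains zero.

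*Definition 1:* Site $j$ *A-detects* a run $\omega$ if $\nu_j(\omega_k)=0$ for some $k$. It *AA-detects* $\omega$ if $\nu_j(\omega_k)\to0$.

*Definition 2:* Let $X\in\{\mathrm A,\mathrm{AA}\}$.

(1) $L$ is *$X$-codiagnosable* if almost every faulty run is $X$-detected by some site.

(2) $L$ is *sitewise $X$-codiagnosable* if, for every $s\in\Psi$, there is a site that $X$-detects almost every run extending $s$.

The second property implies the first. For $m=1$ the two coincide. On systems without unobservable cycles they are then A-diagnosability [2] and the nonuniform AA-diagnosability of [7], respectively. The uniform version of the latter is undecidable [7] and is not considered here. For A-detection, uniformity is automatic.

*Proposition 1:* Let $p$ be the least positive transition probability and let $K=n2^n$. Suppose that almost every run extending $s\in L$ is A-detected by some site in a set $J$. Then, given $s$, the probability that $\nu_j>0$ for all $j\in J$ after $k$ further events is at most $(1-p^K)^{\lfloor k/K\rfloor}$.

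*Proof:* Let $st\in L$. The runs extending $st$ have positive probability, so there are $j\in J$ and $stt'\in L$ with $U_j(stt')=\emptyset$. The pair $(\delta(q_0,\cdot),U_j(\cdot))$ is updated deterministically by each event and takes at most $K$ values. We may therefore take $|t'|<K$. Thus, whatever has happened so far, some site in $J$ has $\nu_j=0$ after the next $K$ events with probability at least $p^K$. $\square$

*Remark 1:* Definition 4 of [1] requires, for each $\alpha>0$, a bound $k_0$ with the following property. For all $s\in\Psi$ and $k\ge k_0$, some site has probability less than $\alpha$, given $s$, of still being uncertain after $k$ further events. This is sitewise A-codiagnosability. One direction is Proposition 1 with $|J|=1$. For the other, fix $s$. The $m$ probabilities are nonincreasing in $k$ and their minimum tends to zero, so one of them tends to zero.

The informal explanation in [1] lets the site depend on the continuation as well. By Proposition 1 with $J=\{1,\dots,m\}$, that reading is A-codiagnosability. The two readings differ (Example 1), and we characterize both.

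AA-codiagnosability describes exactly when local alarms can be made arbitrarily reliable. An *alarm rule* for site $j$ is a prefix-free set $Y_j\subseteq\Lambda_j^*$, and the site raises its alarm when its observation belongs to $Y_j$. Its *false-alarm probability* is $\sum_{y\in Y_j}\pi_j^N(q_0,y)$.

*Proposition 2:* If $L$ is AA-codiagnosable, then for every $\alpha>0$ there are rules with total false-alarm probability at most $\alpha$ that raise an alarm on almost every faulty run. Otherwise there is $\alpha>0$ such that all rules with total false-alarm probability at most $\alpha$ stay silent on a set of faulty runs of probability at least $\alpha$.

*Proof:* In the first case, let $Y_j$ consist of the prefix-minimal $y$ with $\pi_j(q_0,y)>0$ and $\pi_j^N(q_0,y)\le(\alpha/m)\pi_j(q_0,y)$. Site $j$ raises an alarm on every run that it AA-detects. Since $Y_j$ is prefix-free, its false-alarm probability is at most $\alpha/m$.

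In the second case, Lemma 2 gives a set of faulty runs of positive probability on which all the sequences $\nu_j(\omega_k)$ have positive limits. All their terms are then positive. Hence there are $\beta\in(0,1]$ and a set $W$ of faulty runs, of probability at least $\beta$, on which $\nu_j(\omega_k)\ge\beta$ for all $j,k$. On $W$, site $j$ can raise an alarm only at observations $y$ with $\pi_j(q_0,y)\le\pi_j^N(q_0,y)/\beta$. Take $\alpha=\beta^2/2$. The runs of $W$ with an alarm have probability at most $\beta/2$, and the remaining ones have probability at least $\beta/2\ge\alpha$. $\square$

### B. Construction of the Verifier and the Resolving Traces

The construction has three steps. It depends neither on $X$ nor on the values of the positive probabilities.

*Step 1: Construct the verifier and the pair graphs.*

The *verifier* $V$ is the classical one [3, 13]. Its states are the tuples $(q,\ell,r_1,\dots,r_m)\in Q\times\{N,F\}\times Q^m$, and its initial state is $(q_0,N,q_0,\dots,q_0)$. An event $\sigma$ enabled at $q$ leads to every tuple

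$$
(\delta(q,\sigma),\ell',r_1',\dots,r_m')\quad\text{with }r_j'\in\Delta_j(r_j,\sigma)\text{ for all }j,
$$

where $\ell'=F$ if and only if $\ell=F$ or $\sigma\in\Sigma_f$. By (2), the state $(q,F,r_1,\dots,r_m)$ is reachable if and only if

$$
\delta(q_0,s)=q\ \text{ and }\ (r_1,\dots,r_m)\in U_1(s)\times\dots\times U_m(s)\quad\text{for some faulty }s\in L. \tag{3}
$$

The *pair graph* $H_j$ has vertex set $Q\times Q$. It has a $\sigma$-edge from $(q,r)$ to $(\delta(q,\sigma),r')$ whenever $\sigma$ is enabled at $q$ and $r'\in\Delta_j(r,\sigma)$. A string $s$ labels a path from $(q,r)$ to $(q',r')$ exactly when $\delta(q,s)=q'$ and $r'\in\Delta_j(r,s)$.

*Step 2: Construct a loop $w_j(q,r)$ for each site and each pair.*

Let

$$
C_j(q,r)=\{r' : \text{there is }u\in L(q)\text{ with }\delta(q,u)=q\text{ and }\{r,r'\}\subseteq\Delta_j(r,u)\}.
$$

This set contains $r$. A witness $u$ for $r'$ labels a path from $(q,r,r)$ to $(q,r,r')$ in the graph on $Q^3$ whose first coordinate follows $\delta$ and whose other two coordinates follow $\Delta_j$. Breadth-first search therefore finds $C_j(q,r)$, together with witnesses $u_{r'}$ of length less than $n^3$.

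Start with $w=\varepsilon$. As long as some $r'\in C_j(q,r)$ satisfies $\Delta_j(r',w)\not\subseteq\Delta_j(r,w)$, replace $w$ by $u_{r'}w$. By (2),

$$
\Delta_j(r,u_{r'}w)\supseteq\Delta_j(r,w)\cup\Delta_j(r',w).
$$

Each replacement thus strictly enlarges $\Delta_j(r,w)$, and there are at most $n-1$ replacements. The final string $w=w_j(q,r)$ satisfies

$$
\delta(q,w)=q,\qquad \Delta_j(r,w)=\Delta_j(C_j(q,r),w),\qquad |w|\le(n-1)n^3. \tag{4}
$$

*Step 3: Construct the resolving trace $z_q$ for each state $q$.*

Start with $z=\varepsilon$ and process the quadruples $(j,r,q',r')\in\{1,\dots,m\}\times Q^3$ once each, in any order. For the current quadruple, search $H_j$ for a shortest string $t$ such that

$$
\delta(q,zt)=q'\quad\text{and}\quad r'\in\Delta_j(r,zt). \tag{5}
$$

If one exists, replace $z$ by $z\,t\,w_j(q',r')$. Otherwise leave $z$ unchanged. The final string is $z_q\in L(q)$.

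Since $|t|<n^2$, each quadruple adds at most $n^4$ events. Hence $|z_q|\le mn^7$, and all resolving traces are computable in time polynomial in $\|G\|$.

## IV. Necessary and Sufficient Condition of A- and AA-Codiagnosability

### A. Some Properties of the Resolving Traces

Fix $X\in\{\mathrm A,\mathrm{AA}\}$. For $q\in Q$, $U\subseteq Q$ and $t\in L(q)$, put

$$
\rho_j(q,U;t)=\frac{\sum_{r\in U}\pi_j^N(r,P_j(t))}{\pi_j(q,P_j(t))}.
$$

This ratio is zero exactly when $\Delta_j(U,t)=\emptyset$, and it then remains zero.

*Definition 3:* Let $E_j(q,U)$ be the set of runs $\omega$ from $q$ on which $\rho_j(q,U;\omega_k)$ is never zero, if $X=\mathrm A$, or does not tend to zero, if $X=\mathrm{AA}$. Put

$$
h_j(q,U)=\Pr\nolimits_q(E_j(q,U)).
$$

A pair $(q,r)$ is *$j$-persistent* if $h_j(q,\{r\})>0$.

In particular, $E_j(q_0,\{q_0\})$ is the set of runs that site $j$ does not $X$-detect.

*Proposition 3:* For all $j,q,U$ and all $s\in L(q)$,

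$$
\Pr\nolimits_q\big(E_j(q,U)\mid\text{the run begins with }s\big)=h_j(\delta(q,s),\Delta_j(U,s)). \tag{6}
$$

Moreover:

(a) $h_j(q,U)$ is nondecreasing in $U$. It is positive if and only if $(q,r)$ is $j$-persistent for some $r\in U$.

(b) If $h_j(q,U)\in\{0,1\}$, then $h_j(\delta(q,s),\Delta_j(U,s))=h_j(q,U)$ for all $s\in L(q)$.

(c) For almost every $\omega\in E_j(q,U)$, we have $h_j(\delta(q,\omega_k),\Delta_j(U,\omega_k))=1$ for all sufficiently large $k$.

*Proof:* Write $q'=\delta(q,s)$, $U'=\Delta_j(U,s)$ and $y=P_j(s)$. By unique factorization, there are positive constants $c_{r'}$, $r'\in U'$, such that

$$
\sum_{r\in U}\pi_j^N(r,yx)=\sum_{r'\in U'}c_{r'}\,\pi_j^N(r',x)\qquad\text{for all }x\in\Lambda_j^*.
$$

So the numerators of $\rho_j(q,U;s\omega_k)$ and $\rho_j(q',U';\omega_k)$ are within constant positive factors of each other.

For the denominators, we have $\pi_j(q,yx)\ge\Pr_q(s)\,\pi_j(q',x)$. In the other direction, apply Lemma 2 at $q'$ to $g(x)=\pi_j(q,yx)$. For $\Pr_{q'}$-almost every $\omega$, it shows that $\pi_j(q,yx)/\pi_j(q',x)$ is bounded along $x=P_j(\omega_k)$.

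For such $\omega$, the two ratios are within positive factors of each other that do not depend on $k$. Hence $s\omega\in E_j(q,U)$ if and only if $\omega\in E_j(q',U')$. The Markov property now gives (6).

The ratio $\rho_j(q,U;\cdot)$ is the finite sum of the nonnegative ratios $\rho_j(q,\{r\};\cdot)$, $r\in U$, each of which stays zero once it is zero. Therefore $E_j(q,U)=\bigcup_{r\in U}E_j(q,\{r\})$, which proves (a).

Part (b) follows from (6), because $\Pr_q(s)>0$.

By (6) and Lévy's zero-one law, the sequence in (c) tends to one almost everywhere on $E_j(q,U)$. Since $h_j$ takes finitely many values, the sequence is eventually equal to one. $\square$

*Definition 4:* A $j$-persistent pair is a *$j$-core pair* if it is reachable in $H_j$ from every $j$-persistent pair that it reaches.

Every $j$-persistent pair reaches a $j$-core pair. Indeed, among the $j$-persistent pairs that it reaches, including itself, choose one whose set of reachable $j$-persistent pairs is minimal under inclusion.

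*Proposition 4:* If $(q,r)$ is a $j$-core pair, then $h_j\big(q,\Delta_j(r,w_j(q,r))\big)=1$.

*Proof:* By Proposition 3(c), there is $s\in L(q)$ with $h_j(\delta(q,s),\Delta_j(r,s))=1$. By Proposition 3(a), some $r'\in\Delta_j(r,s)$ makes $(\delta(q,s),r')$ a $j$-persistent pair. This pair is reachable from the core pair $(q,r)$, so some string $t$ labels a path from it back to $(q,r)$. For $u=st$, we obtain

$$
\delta(q,u)=q,\qquad r\in\Delta_j(r,u),\qquad h_j(q,\Delta_j(r,u))=1,
$$

where the last equality follows from Proposition 3(b).

The first two statements imply $\Delta_j(r,u)\subseteq C_j(q,r)$. By monotonicity, $h_j(q,C_j(q,r))=1$. With $w=w_j(q,r)$, Eq. (4) and Proposition 3(b) give

$$
h_j(q,\Delta_j(r,w))=h_j\big(q,\Delta_j(C_j(q,r),w)\big)=1.\qquad\square
$$

The proof needs no bound on the length of $u$, which serves only to show that $h_j(q,C_j(q,r))=1$.

*Proposition 5:* For every $q\in Q$, every site $j$ and every $U\subseteq Q$,

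$$
h_j\big(\delta(q,z_q),\Delta_j(U,z_q)\big)\in\{0,1\}. \tag{7}
$$

*Proof:* Suppose that the value is positive. By (2) and Proposition 3(a), there are $r\in U$ and $\bar r\in\Delta_j(r,z_q)$ such that $(\delta(q,z_q),\bar r)$ is $j$-persistent. Let $v$ label a path in $H_j$ from this pair to a $j$-core pair $(q',r')$.

Let $z$ be the current string just before Step 3 processes $(j,r,q',r')$. That step only appends events, so $z_q=zv'$ for some $v'$. The string $v'v$ satisfies (5). The search therefore succeeded with some $t$, and $\hat z=z\,t\,w_j(q',r')$ is a prefix of $z_q$. We have

$$
\delta(q,\hat z)=q',\qquad \Delta_j(U,\hat z)\supseteq\Delta_j(r',w_j(q',r')).
$$

By Proposition 4 and monotonicity, $h_j(q',\Delta_j(U,\hat z))=1$. By Proposition 3(b), the value remains one along the rest of $z_q$. $\square$

### B. The Necessary and Sufficient Condition

Define

$$
R_j(q)=\{r\in Q : (\delta(q,z_q),r')\text{ is }j\text{-persistent for some }r'\in\Delta_j(r,z_q)\}.
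$$

By (2), Proposition 3(a) and Proposition 5,

$$
h_j\big(\delta(q,z_q),\Delta_j(U,z_q)\big)=
\begin{cases}1,&\text{if }U\cap R_j(q)\ne\emptyset,\\ 0,&\text{otherwise.}\end{cases} \tag{8}
$$

***Theorem 1:*** Let $G$ be a stochastic automaton with $m\ge1$ masks, and let $X\in\{\mathrm A,\mathrm{AA}\}$.

(1) $L$ is not $X$-codiagnosable if and only if $V$ has a reachable state $(q,F,r_1,\dots,r_m)$ with $r_j\in R_j(q)$ for every $j$.

(2) $L$ is not sitewise $X$-codiagnosable if and only if $V$ has a reachable state $(q,F,r_1,\dots,r_m)$ such that $(q,r_j)$ is $j$-persistent for every $j$.

*Proof:* (1) *Sufficiency:* Take such a state and a faulty trace $s$ as in (3). Each $U_j(s)$ meets $R_j(q)$, so (8) gives

$$
h_j\big(\delta(q_0,sz_q),U_j(sz_q)\big)=1\qquad\text{for all }j.
$$

By (6), each site fails to $X$-detect almost every run extending $sz_q$. A finite intersection of events of probability one has probability one. Hence almost every run extending $sz_q$ is $X$-detected by no site. These runs are faulty and have positive probability, so $L$ is not $X$-codiagnosable.

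*Necessity:* Suppose that the faulty runs in $\bigcap_jE_j(q_0,\{q_0\})$ have positive probability. By Proposition 3(c), applied to each site, one of them has a faulty prefix $s$ such that $h_j(q,U_j(s))=1$ for all $j$, where $q=\delta(q_0,s)$. By Proposition 3(b), these values are still one after $z_q$. By (8), we can choose $r_j\in U_j(s)\cap R_j(q)$ for every $j$. The state $(q,F,r_1,\dots,r_m)$ is reachable by (3).

(2) By (6), the sitewise property fails exactly when some $s\in\Psi$ satisfies $h_j(\delta(q_0,s),U_j(s))>0$ for all $j$. If a faulty trace satisfies these inequalities, then so do all its prefixes, by Proposition 3(b), and one of those prefixes lies in $\Psi$. We may therefore let $s$ range over all faulty traces. The claim follows from Proposition 3(a) and (3). $\square$

*Remark 2:* The proof uses only property (7) of $z_q$. Any other trace from $q$ with that property may be used instead.

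*Corollary 1:* If $L$ is not $X$-codiagnosable, there is a faulty trace of length less than $2n^{m+1}+mn^7$ such that almost every run extending it is $X$-detected by no site.

*Proof:* In the sufficiency proof, let $s$ label a shortest path in $V$ to the chosen state, and take $sz_q$. $\square$

### C. The Computing Process and Its Complexity

***Theorem 2:*** There is an absolute constant $\kappa$ such that, for stochastic automata with rational probabilities and any number $m$ of masks:

(1) AA-codiagnosability is decidable in time $O(m|\Sigma|^2n^{m+1}+\|G\|^\kappa)$.

(2) A-codiagnosability is decidable in time $O(m|\Sigma|^2n^{m+1}+2^n\|G\|^\kappa)$.

The same bounds hold for the sitewise properties, and all four problems belong to PSPACE.

*Proof:* We check the conditions of Theorem 1 in three steps.

*Step 1: Find the $j$-persistent pairs, separately for each $j$.*

*Case $X=\mathrm A$.* Consider the graph on $Q\times2^Q$ with edges $(q,U)\to(\delta(q,\sigma),\Delta_j(U,\sigma))$ for $\sigma$ enabled at $q$. By definition, $h_j(q,U)=1$ exactly when no vertex $(q',\emptyset)$ is reachable from $(q,U)$. By Proposition 3(b) and (c), $(q,r)$ is $j$-persistent exactly when $(q,\{r\})$ reaches a vertex with $h_j=1$. Two backward searches decide this for all pairs in time $2^n\|G\|^{O(1)}$. By Savitch's theorem, it can also be decided in polynomial space.

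*Case $X=\mathrm{AA}$.* Almost every run enters a bottom strongly connected component of $G$. By Proposition 3, a pair is therefore $j$-persistent if and only if it reaches, in $H_j$, a $j$-persistent pair whose first coordinate lies in such a component. It remains to treat pairs $(q,r)$ with $q$ in a bottom component $B$.

If $B$ has no $j$-observable transition, then $\rho_j(q,\{r\};\cdot)$ is constantly one, and $(q,r)$ is $j$-persistent.

Otherwise, form a hidden Markov chain on the disjoint union of $B$, a copy of $Q$ and a sink.

- For $x,x'\in B$, let $T(\lambda)_{x,x'}$ be the sum of $\Pr_x(s)$ over all $s\in S_j(\lambda)$ with $\delta(x,s)=x'$. These rows have total mass one, because an observable event occurs almost surely.
- On the copy of $Q$, use the same sum restricted to normal $s$.
- Send the missing mass of each row to the sink with a new symbol, which the sink repeats forever.

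The entries are absorption probabilities of finite Markov chains, so they are obtained in polynomial time from rational linear systems. For $y\in\Lambda_j^*$, the state $q\in B$ gives $y$ probability $\pi_j(q,y)$, and the copy of $r$ gives it probability $\pi_j^N(r,y)$. Lemma 1 thus decides whether $h_j(q,\{r\})=0$.

*Step 2: Compute the traces $z_q$ and the sets $R_j(q)$.*

Given the persistent pairs, this takes time $\|G\|^{O(1)}$ by Section III-B.

*Step 3: Search the verifier.*

To avoid listing all transitions of $V$, we update one coordinate at a time, as in the sparse products of [14]. Introduce intermediate vertices $(v,\sigma,j)$, where $v$ is a state of $V$, and identify $(v,\sigma,m+1)$ with $v$.

From $v$, an enabled event $\sigma$ updates the first two coordinates, giving $v'$, and leads to $(v',\sigma,1)$. At $(v,\sigma,j)$ with $j\le m$, the moves are as follows.

- If $P_j(\sigma)=\varepsilon$, increase $j$ by one.
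- Otherwise, choose $\tau\notin\Sigma_f$ enabled at $r_j$ with $P_j(\tau)\in\{\varepsilon,P_j(\sigma)\}$. Replace $r_j$ by $\delta(r_j,\tau)$, and increase $j$ by one if $P_j(\tau)\neq\varepsilon$.

Stage $j$ can end with precisely the elements of $\Delta_j(r_j,\sigma)$ in place of $r_j$, so reachability between states of $V$ is preserved. There are $O(m|\Sigma|n^{m+1})$ vertices, each with at most $|\Sigma|$ outgoing edges. Testing the condition of Theorem 1 costs $O(m)$ per state. This proves the time bounds.

Finally, Steps 1 and 2 can be done in polynomial space, and Step 3 can guess a path while storing one vertex. Savitch's theorem gives membership in PSPACE. $\square$

We next bound the possible improvements. The strong exponential time hypothesis (SETH) states that for every $\gamma>0$ there is $k$ such that $k$-SAT on $d$ variables cannot be solved in time $O(2^{(1-\gamma)d})$. The exponential time hypothesis (ETH) implies that 3-SAT with $d$ variables and $M$ clauses cannot be solved in time $2^{o(d+M)}$ [18]. The reductions below adapt known ones for logical codiagnosability [4], centralized diagnosis [5] and finite automata [16, 17].

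***Theorem 3:*** The following statements hold even for projections under which no site has an unobservable cycle.

(1) When $m$ is part of the input, all four problems of Theorem 2 are PSPACE-complete.

(2) Under SETH, for every fixed $m\ge1$ and $\gamma>0$, none of them is decidable in time $O(n^{m+1-\gamma})$, even with an event set and a finite set of probabilities depending only on $m$.

(3) Under ETH, A-codiagnosability is not decidable in time $2^{o(n)}\|G\|^{O(1)}$, even for $m=1$.

*Proof:* In each construction, $\Sigma_f=\{f\}$ and the events enabled at a state are equally likely.

(1) Let $\mathcal A_0,\dots,\mathcal A_m$ be complete deterministic finite automata over an alphabet $\Gamma$. Take their disjoint union and add states $q_0$ and $e$. A new event $c_i$ leads from $q_0$ to the initial state of $\mathcal A_i$. Event $f$ leads from each accepting state of $\mathcal A_0$ to $e$. A new event $\#$ leads from each accepting state of $\mathcal A_1,\dots,\mathcal A_m$ to $e$, and labels a loop at $e$. Site $j$ observes everything except $c_0$, $c_j$ and $f$.

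The faulty runs are $c_0wf\#^\omega$ with $w$ accepted by $\mathcal A_0$, and each has positive probability. For $k\ge1$, the traces in $S_j(w\#^k)$ are $c_0wf\#^k$ and, if $\mathcal A_j$ accepts $w$, the normal trace $c_jw\#^k$. Their probabilities do not depend on $k$. So $\nu_j$ is eventually constant on this run, and the constant is positive exactly when $\mathcal A_j$ accepts $w$.

Each of the four properties therefore holds exactly when the automata accept no common word. That problem is PSPACE-complete [15].

(2) Take a $k$-CNF formula with $d$ variables and $M$ clauses. Split the variables into blocks $0,\dots,m$ of size at most $\lceil d/(m+1)\rceil$, and let $\Gamma=\{0,\dots,m\}$. Automaton $\mathcal A_i$ reads an assignment in $\{0,1\}^d$, followed by one block number for each clause. It accepts if every clause marked $i$ is satisfied by a variable of block $i$.

This automaton needs to store only its position and the values of its own block, so it has $O((d+M)2^{d/(m+1)})$ states. The automata accept a common word exactly when the formula is satisfiable. We may assume $\gamma\le1$. By the construction in (1), an $O(n^{m+1-\gamma})$ algorithm would solve $k$-SAT, for every $k$, in time $2^{(1-\gamma/(m+1))d}(d+M)^{O(1)}$. This contradicts SETH.

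(3) Take a 3-CNF formula and let $\Gamma$ be its set of literals. For each clause, take a two-state automaton accepting the words that contain one of its literals. For each variable, take a four-state automaton accepting the words that do not contain both of its literals. These automata accept a common word exactly when the formula is satisfiable.

Add states $q_0$, $q_1$ and $e$ to their disjoint union. From $q_0$, event $f$ leads to $e$ and event $u$ leads to $q_1$. State $e$ has a loop for each event in $\Gamma\cup\{\#\}$. From $q_1$, distinct new events lead to the initial states of the automata. From every nonaccepting state of these automata, $\#$ leads to $q_1$. The single site observes $\Gamma\cup\{\#\}$.

An observation has a normal explanation exactly when each of its $\#$-terminated blocks is rejected by some automaton. If there is no common word, no failure is ever A-detected. If $w$ is a common word, almost every faulty run contains $\#w\#$ and is A-detected. Since $n=O(d+M)$, the claim follows. $\square$

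*Remark 3:* Fix $m\ge\kappa$, the event set and a finite set of probabilities. Then $\|G\|=O(n\log n)$, and Theorem 2 decides AA-codiagnosability in time $O(n^{m+1})$. Under SETH, this exponent is optimal.

### D. Examples

In all examples, the initial state is $0$ and $f$ is the only failure event. Unspecified probabilities are uniform over the enabled events.

*Example 1.* Take the transitions

$$
0\xrightarrow{u}1,\qquad 0\xrightarrow{f}2,\qquad 2\xrightarrow{b}3,\qquad 2\xrightarrow{c}3,
$$

with $a$-loops at $1$ and $3$. Site 1 observes $\{a,b\}$ and site 2 observes $\{a,c\}$. Only site 1 detects $fba^\omega$, and only site 2 detects $fca^\omega$. So $L$ is A-codiagnosable but not sitewise A-codiagnosable.

The codiagnoser of [1] has three cycles, the $a$-loops reached by the global observations $a$, $ba$ and $ca$. In the terminology of [1], only the first is $F$-uncertain. It has no uniform component bearing $F$, since every trace to state $3$ contains $b$ or $c$. Theorem 1 of [1], applied as in Example 3 there, therefore declares $L$ codiagnosable, although Definition 4 of [1] fails. The criterion for that definition is Theorem 1(2) above.

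*Example 2.* This example shows why the resolving trace is needed. Take

$$
0\xrightarrow{d_1}1,\quad 0\xrightarrow{d_2}2,\quad 0\xrightarrow{f}3,\quad
1\xrightarrow{a}4,\quad 2\xrightarrow{b}4,\quad 4\xrightarrow{u_1}1,\quad 4\xrightarrow{u_2}2,
$$

with $c$-loops at $1$ and $2$. State $3$ has loops $a,b,c$ with probabilities $\frac14,\frac14,\frac12$. Site 1 observes $\{a,b,c,d_2\}$ and site 2 observes $\{a,b,c,d_1\}$.

States $3$ and $4$ generate the same law of observations. Hence, for both values of $X$,

$$
h_j(3,\{4\})=1,\qquad h_j(3,\{1\})=h_j(3,\{2\})=\tfrac12.
$$

The reachable states of $V$ with label $F$ are $(3,F,0,0)$ and $(3,F,1,2)$. The second lies on a cycle, its first coordinate is recurrent, and both of its pairs are persistent.

Nevertheless $L$ is $X$-codiagnosable. The trace $a$ has property (7) at state $3$ and gives $R_2(3)=\{1,3,4\}$, which contains neither $0$ nor $2$. This agrees with a direct check: if the first event other than $c$ after the failure is $a$, site 2 detects it, and if that event is $b$, site 1 does.

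*Example 3.* Take

$$
0\xrightarrow{u}1,\qquad 0\xrightarrow{f}2,\qquad 2\xrightarrow{u}3,\qquad 2\xrightarrow{v}4.
$$

States $1$, $3$ and $4$ have loops $a,b,c$ with probabilities $(\frac13,\frac13,\frac13)$, $(\frac14,\frac12,\frac14)$ and $(\frac14,\frac14,\frac12)$, respectively. The sites are those of Example 1.

Every observation has a normal explanation, so no run is A-detected. In state $3$, site 1 sees $b$ with frequency $\frac23$ instead of $\frac12$, while site 2 sees the normal law. In state $4$ the roles are exchanged. By the law of large numbers, $L$ is AA-codiagnosable, although it is AA-diagnosable for neither site alone.

## V. Concluding Remarks

For finite stochastic automata and sites that do not communicate, both exact and asymptotic codiagnosability reduce to single-site tests and one search of the classical verifier. The reduction rests on resolving traces, which have polynomial length and depend only on the transition graph, the failure events and the masks. It gives a polynomial test for nonuniform AA-codiagnosability with any fixed number of sites. For A-codiagnosability, it replaces a product of $m$ subset constructions by $m$ separate ones.

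Two questions remain. We have not optimized $\kappa$, so the upper and lower bounds for AA-codiagnosability are shown to match only for sufficiently large fixed $m$. Also, Proposition 1 bounds the delay of A-detection independently of $m$, but we have no corresponding estimate for the expected delay of the alarm rules in Proposition 2.

## References

[1] F. Liu, D. Qiu, H. Xing and Z. Fan, "Decentralized failure diagnosis of stochastic discrete event systems," arXiv:cs/0610165, 2006.

[2] D. Thorsley and D. Teneketzis, "Diagnosability of stochastic discrete-event systems," *IEEE Trans. Automat. Control*, 50(4), 476–492, 2005.

[3] W. Qiu and R. Kumar, "Decentralized failure diagnosis of discrete event systems," *IEEE Trans. Syst., Man, Cybern. A*, 36(2), 2006.

[4] F. Cassez, "The complexity of codiagnosability for discrete event and timed systems," *IEEE Trans. Automat. Control*, 57(7), 2012; arXiv:1004.2550.

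[5] N. Bertrand, S. Haddad and E. Lefaucheux, "Foundation of diagnosis and predictability in probabilistic systems," *Proc. FSTTCS*, 2014.

[6] J. Chen, C. Keroglou, C. N. Hadjicostis and R. Kumar, "Revised test for stochastic diagnosability of discrete-event systems," *IEEE Trans. Autom. Sci. Eng.*, 15(1), 404–408, 2018.

[7] N. Bertrand, S. Haddad and E. Lefaucheux, "Accurate approximate diagnosability of stochastic systems," *Proc. LATA*, 2016.

[8] T. Chen and S. Kiefer, "On the total variation distance of labelled Markov chains," *Proc. CSL-LICS*, 2014; arXiv:1405.2852.

[9] J. Chen and R. Kumar, "Decentralized failure diagnosis of stochastic discrete event systems," *Proc. IEEE CASE*, 2013.

[10] O. Darwin and S. Kiefer, "On the sequential probability ratio test in hidden Markov models," arXiv:2207.14088, 2022.

[11] C. Baier, S. Kiefer, J. Klein, D. Müller and J. Worrell, "Markov chains and unambiguous automata," arXiv:1605.00950.

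[12] S. Kiefer and C. Mascle, "On nonnegative integer matrices and short killing words," arXiv:1808.00940.

[13] M. V. Moreira, T. C. Jesus and J. C. Basilio, "Polynomial time verification of decentralized diagnosability of discrete event systems," *IEEE Trans. Automat. Control*, 56(7), 2011.

[14] D. Chistikov and N. Rino, "Intersecting dense automata," arXiv:2605.20421, 2026.

[15] D. Kozen, "Lower bounds for natural proof systems," *Proc. FOCS*, 1977.

[16] M. Wehar, *On the Complexity of Intersection Non-Emptiness Problems*, Ph.D. thesis, University at Buffalo, 2016.

[17] H. Fernau and A. Krebs, "Problems on finite automata and the exponential time hypothesis," *Algorithms*, 10(1), 24, 2017.

[18] R. Impagliazzo, R. Paturi and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, 63(4), 2001.

[19] D. Williams, *Probability with Martingales*, Cambridge University Press, 1991.
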